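# How Much Does Shuffling Protect a Database? Rounds versus Queries in Mastermind Cloning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Asuncion and Goodrich showed that a database of $g$ strings of length $n$ over $c$ colors, each within distance $d$ of a public reference string, can be cloned with $O(cd\log(ng))$ nonadaptive Mastermind queries. They suggested that the owner might defend herself by shuffling the scores in every response. We determine the worst-case strength of this defense when $2\le c\le g$ and $\log(2g)\le d\le n\le g^{O(1)}$. Exact nonadaptive cloning then takes $g^{\log c\pm O(1)}$ queries, which is superpolynomial for every growing alphabet. With $r$ rounds it takes $g^{\gamma\pm O(\log(\gamma+2))}$ queries, where $\gamma=(\log c)^{1/r}/r$. Hence, as $c$ grows, $(1+o(1))\log\log c/\log\log\log c$ rounds are necessary and sufficient for cloning with polynomially many queries. The lower bounds hold for randomized attacks. The upper bound is deterministic and concerns the number of queries, not the running time.

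## 1 Introduction

A private database that answers similarity queries leaks part of its contents with each answer. Asuncion and Goodrich [2] showed how quickly these leaks add up. In their setting a querier, Bob, submits a string, and the owner, Alice, reports how well it matches each of her strings. A short list of queries, all prepared in advance, lets Bob copy the whole database.

That attack follows each string from one response to the next. In their conclusion, Asuncion and Goodrich propose that Alice prevent this by permuting each response at random, and they leave open how much she gains. We show that over large alphabets no nonadaptive attack with polynomially many queries survives this defense, and we find how much interaction Bob needs to overcome it.

Formally, fix an alphabet of $c\ge2$ colors, a reference string $R$ of length $n$, and an integer $1\le d\le n$. A *database* $\mathcal X$ is a multiset of $g\ge2$ strings, called *rows*, each differing from $R$ in at most $d$ positions. If $N$ is the number of possible rows, then $\log N=O(d\log(cn/d))$. Logarithms are base 2 unless written $\ln$.

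A query is any string $Q$ of length $n$, and its *score* on a row $x$ is $|\{j:Q[j]=x[j]\}|$. The *shuffled response* is the multiset of the $g$ scores, which carries the same information as a freshly permuted list. An *$r$-round attack* submits $r$ batches of queries, each depending on earlier responses. Thus $r=1$ is the nonadaptive case. Let $T_r$ be the least worst-case number of queries of a randomized $r$-round attack that outputs $\mathcal X$ with probability at least $2/3$, for every $\mathcal X$.

### 1.1 Our Contributions

Throughout, let
$$\gamma=\frac{(\log c)^{1/r}}{r}.$$
For $c\le g$, $d\ge\log(2g)$ and every $r\ge1$, Theorems 2 and 3 give
$$\tfrac16\,g^{\gamma-4\log(\gamma+1)-11}\;\le\;T_r\;\le\;O\!\left(r\,g^{\gamma+13}\,d\log(cn/d)\right).$$
So the exponent of $g$ is determined up to lower-order terms, including its leading constant $1/r$. The number of rounds needed for a polynomial attack follows (Corollary 4).

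For one round we prove the sharper bound
$$T_1\ge\tfrac13\,(c/2)^{\min\{d,\lfloor\log 2g\rfloor\}},$$
together with a bound for attacks that recover only a fraction of the rows (Theorem 1).

For example, let $c=g$ and $\log(2g)\le d\le n\le g^{O(1)}$. Without shuffling, one round of polynomially many queries suffices. With shuffling, the optimal costs for one, two and three rounds are
$$g^{\log g\pm O(1)},\qquad g^{\frac12(\log g)^{1/2}\pm O(1)},\qquad g^{\frac13(\log g)^{1/3}\pm O(1)}.$$

The factor $1/r$ has the same origin in both bounds. To delay Bob for another round, Alice must multiply the number of her rows, so she has to divide a budget of $\log g$ among $r$ levels. Our lower bound divides it evenly. Our attack shows, through the arithmetic–geometric mean inequality, that no database does substantially better.

## 2 Attack Scenarios

The scenarios of [2] include genetic data, with $c=4$, and movie ratings, with $c=6$. Larger alphabets arise when positions hold diagnosis codes, locations or bytes. In each case Alice may be willing to release a histogram of similarity scores while withholding which record produced which score. Such a histogram is a shuffled response.

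Rounds matter when Alice processes requests in batches, or when each new batch needs approval. Our bounds describe the protection she gets by limiting both the number of queries and the number of batches.

## 3 Background and Related Work

### 3.1 Mastermind

Chvátal [5] studied adaptive and nonadaptive strategies for one secret string. Doerr et al. [6] and Martinsson and Su [12] treated large alphabets, and Goodrich [8] used the game as a privacy attack. With one secret, or with many secrets and unshuffled responses, $(c-1)n+1$ nonadaptive queries always suffice: ask $R$ and all strings at distance one from it. Superpolynomial lower bounds are therefore impossible in those models.

### 3.2 Related Query Models

The closest earlier work on rounds is by Prabhu and Woodruff [13]. Their oracle holds a set of binary strings and returns one nearest to the query. They show that polynomially many queries require $\Omega(\log\log n)$ rounds, and Black, Roy and Soriano [3] give a quasipolynomial algorithm with $O(\log n)$ rounds. Like [13], we hide a hard instance recursively. Their construction shields it with nearer points, which does not work when every row reports a score. We use orthogonal arrays [9] instead.

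Unlabeled responses also occur in mixtures of sparse linear regressions [10, 14]. There the queries are real vectors, so those algorithms do not apply to match counts. We know of no published bounds on the trade-off between rounds and queries for shuffled Mastermind responses.

Several of our ingredients are classical. The even and odd halves of a cube, and the inclusion–exclusion argument of Lemma 3, appear in work on null designs [7] and non-derivable itemsets [4]. Lemma 2 is the Gilbert–Varshamov argument. Building long candidate patterns from verified short ones is familiar from itemset mining [1] and from string reconstruction in rounds [11].

## 4 Hiding a Database Behind Shuffled Responses

Our hard databases vary only in their first $k\le d$ positions. We identify a string of length $k$ with its extension by $R$, and we add copies of $R$ to reach $g$ rows. By averaging over Bob's coins, it suffices to consider deterministic attacks on a random database.

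### 4.1 Hiding a Box from Nonadaptive Queries

An *embedding* $\phi=(\phi_1,\dots,\phi_k)$ of $\Sigma^k$ applies an injection $\phi_j$ in each coordinate $j$. We call its image a *box*. A query $Q$ *hits* $\phi$ at position $j$ if $Q[j]\in\phi_j(\Sigma)$. A multiset $D$ in $\Sigma^k$ is *$t$-uniform* if its projection onto any set of at most $t$ coordinates takes all possible values equally often.

The score of $Q$ on $\phi(y)$ depends only on the coordinates of $y$ at which $Q$ hits $\phi$. This gives the following.

**Lemma 1.** *If $D$ is $t$-uniform and $Q$ hits $\phi$ at no more than $t$ positions, then the multiset of scores of $Q$ on $\phi(D)$ depends only on $Q$, $\phi$ and $|D|$.*

Let $2\le z\le c$, and for $\sigma\in\mathbb Z_z$ put
$$H_\sigma=\{y\in\mathbb Z_z^k:\ y_1+\dots+y_k=\sigma\}.$$
These sets are disjoint, have size $z^{k-1}$, and are $(k-1)$-uniform. Choose independent uniform injections $\pi_1,\dots,\pi_k$ from $\mathbb Z_z$ into the alphabet, choose $\sigma$ uniformly, and take the database $\pi(H_\sigma)$.

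A fixed query hits $\pi$ at all $k$ positions with probability $(z/c)^k$. So, except with probability at most $\epsilon=q(z/c)^k$, none of $q$ nonadaptive queries does so. For each such $\pi$, Lemma 1 shows that Bob's output is the same for all $\sigma$.

**Theorem 1.**

*(a) For $k=\min\{d,\lfloor\log 2g\rfloor\}$, we have $T_1\ge\frac13(c/2)^k$.*

*(b) Suppose $g=z^{k-1}$, where $2\le z\le c$ and $k\le d$. For every randomized nonadaptive attack that makes $q$ queries and outputs $g$ strings, there is a database on which the expected fraction of rows recovered is at most $1/z+q(z/c)^k$.*

*Proof.* For (a), take $z=2$. The success probability is at most $(1+\epsilon)/2$, so $\epsilon\ge1/3$. For (b), the $z$ sets $\pi(H_\sigma)$ are disjoint. A fixed list of $g$ strings therefore contains at most $g/z$ of the rows, on average over $\sigma$. ∎

### 4.2 Hiding Boxes Inside Boxes

One box does not resist a second round, because the first round can reveal its sides. We therefore take many translates of it, chosen so that together they look like a larger box, and then hide the larger box in the same way.

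To choose the translates, let $K=\ell t+\lceil\log\binom kt\rceil$ and take a uniformly random $\mathbb F_2$-linear map from $\mathbb F_2^K$ to $(\mathbb F_2^\ell)^k$. Its projection onto $t$ given coordinates fails to be onto only if one of $2^{\ell t}-1$ nonzero linear functionals vanishes on the image. Each does so with probability $2^{-K}$. By a union bound, some map has all $\binom kt$ projections onto, and its multiset of values is $t$-uniform.

**Lemma 2.** *For $\ell\ge1$ and $0\le t\le k$, there is a nonempty $t$-uniform multiset in $(\mathbb F_2^\ell)^k$ of size at most $2^{\ell t+1}\binom kt$.*

**Parameters.** Assume $c\le g$ and $d\ge\log(2g)$, and set
$$h=\lfloor(\log c)^{1/r}\rfloor,\qquad \eta=\frac{4\log(3h)}h,\qquad k=\left\lfloor\frac{\log g}{r+\eta}\right\rfloor .$$
We will show that
$$T_r\ge\frac{2^{(h-1)k}}{6g}.\tag{1}$$
At least one query is always needed, so we may assume $h\ge2$ and $k\ge1$.

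For $0\le i\le r$, let $\ell_i=h^{r-i}$ and $\Sigma_i=\mathbb F_2^{\ell_i}$. Since $2^{\ell_0}\le c$, we may regard $\Sigma_0$ as a set of colors. For $1\le i\le r$, let $t_i=\lceil k/\ell_i\rceil-1$. Then $t_r=k-1$, and
$$\ell_it_i\le k-1,\qquad(\ell_{i-1}-\ell_i)(t_i+1)\ge(h-1)k.\tag{2}$$

For $1\le i<r$, fix a $t_i$-uniform multiset $C_i$ in $\Sigma_i^k$ from Lemma 2. By (2) and the usual binomial estimate, $|C_i|\le2^k(3\ell_i)^{k/\ell_i}$. Moreover,
$$\sum_{i=1}^{r-1}\frac{\log(3\ell_i)}{\ell_i}\le\log(3h)\sum_{j\ge1}\frac j{h^j}=\frac{h\log(3h)}{(h-1)^2}\le\eta .$$
Consequently,
$$2^{k-1}|C_1|\cdots|C_{r-1}|\le2^{(r+\eta)k}\le g.\tag{3}$$

**The database.** For $1\le i\le r$, let $\pi_i:\Sigma_i^k\to\Sigma_{i-1}^k$ now denote a random embedding, with all $rk$ coordinate injections uniform and independent. Let $\sigma$ be an independent uniform bit.

A *level-$i$ index* is a tuple $v\in C_1\times\dots\times C_{i-1}$, where repeated elements of a multiset are treated as distinct. The only level-1 index is the empty tuple $()$. To each level-$i$ index we attach an embedding $\phi_v:\Sigma_i^k\to\Sigma_0^k$ by
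$$\phi_{()}=\pi_1,\qquad\phi_{(v,u)}(y)=\phi_v\big(u+\pi_{i+1}(y)\big)\quad(u\in C_i).$$
The level-$i$ embeddings depend only on $\pi_1,\dots,\pi_i$.

We also attach a multiset $D_v$ in $\Sigma_i^k$. Let $H_0,H_1$ be the even and odd halves of $\mathbb F_2^k$. At level $r$, put $D_v=H_\sigma$ for one fixed index and $D_v=H_0$ for all others. At level $i<r$, put
$$D_v=\biguplus_{u\in C_i}\big(u+\pi_{i+1}(D_{(v,u)})\big).$$
The database is $\pi_1(D_{()})$, which has at most $g$ rows by (3). For every $i$, it equals the multiset union of the $\phi_v(D_v)$ over all level-$i$ indices. For fixed $\pi_1,\dots,\pi_r$, the two values of $\sigma$ give different databases.

**Each level-$i$ multiset $D_v$ is $t_i$-uniform.** This is clear for $i=r$. For $i<r$, note that $H_0$ and $H_1$ have the same projections onto any $t_i\le k-1$ coordinates, and that all our maps act coordinatewise. We may therefore assume $\sigma=0$. Then $D_{(v,u)}$ does not depend on $u$, so $D_v$ is a union of translates of $C_i$, each of which is $t_i$-uniform.

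**Deep queries are rare.** Call a query *$i$-deep* if it hits some level-$i$ embedding at more than $t_i$ positions. By Lemma 1, the response to a query that is not $i$-deep is determined by $\pi_1,\dots,\pi_i$.

Fix $\pi_1,\dots,\pi_{i-1}$, a query $Q$, and a level-$i$ index $v$. In each coordinate, the range of $\phi_v$ is the image of a uniformly random $2^{\ell_i}$-element subset of $\Sigma_{i-1}$ under a fixed injection. Thus the hits at different positions are independent, and each has probability at most $2^{\ell_i-\ell_{i-1}}$. By (2), more than $t_i$ hits occur with probability at most $2^k2^{-(h-1)k}$. By (3), there are at most $g/2^{k-1}$ indices. Hence
$$\Pr[\,Q\text{ is }i\text{-deep}\mid\pi_1,\dots,\pi_{i-1}]\le2g\,2^{-(h-1)k}.\tag{4}$$

**Bob uncovers at most one level per round.** Consider a deterministic attack making at most $q$ queries, and let $q_i$ be the number it makes in round $i$. Let $G_i$ be the event that, for all $j\le i$, no query of round $j$ is $j$-deep. We claim that $\pi_1,\dots,\pi_i$ determine whether $G_i$ occurs and, when it does, all responses in the first $i$ rounds.

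This is vacuous for $i=0$. If it holds for $i-1$, fix $\pi_1,\dots,\pi_{i-1}$ for which $G_{i-1}$ occurs. The queries of round $i$ are then fixed. The choice of $\pi_i$ determines whether any of them is $i$-deep, and it determines their responses if none is. This proves the claim.

Because those queries are fixed before $\pi_i$ is exposed, (4) applies to them. Summing over the rounds gives
$$\Pr[\text{not }G_r]\le2g\,2^{-(h-1)k}\sum_i\mathbb E[q_i]\le2gq\,2^{-(h-1)k}.$$
On $G_r$, Bob's output does not depend on $\sigma$, so he is correct with conditional probability at most $1/2$. Success probability $2/3$ therefore requires $\Pr[\text{not }G_r]\ge1/3$. This proves (1), and we obtain the following.

**Theorem 2.** *If $c\le g$ and $d\ge\log(2g)$, then for every $r\ge1$,*
$$T_r\ge\tfrac16\,g^{\gamma-4\log(\gamma+1)-11}.$$
*If also $\log\log g\le\lfloor(\log c)^{1/r}\rfloor$, then $T_r\ge\frac16g^{\gamma-4}$.*

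*Proof.* We have $r\gamma-1<h\le r\gamma$ and $h\le\log g$. Therefore
$$\frac{(h-1)k}{\log g}\ge\frac{h-1}{r+\eta}-1\ge\frac{h-1}r-\frac{(h-1)\eta}{r^2}-1\ge\gamma-3-\frac{4\log(3r\gamma)}{r^2}.$$
Since $\log(3r\gamma)/r^2\le\log(\gamma+1)+\log3$ and $4\log 3<7$, the first bound follows from (1).

For the second, take $k=\lfloor(\log g)/r\rfloor\le2^h$ instead. For $i<r$, view $\Sigma_i$ as a field, which has at least $k$ elements. Let $C_i$ consist of the evaluations at $k$ distinct points of all polynomials of degree less than $t_i$. This Reed–Solomon code is $t_i$-uniform and has size $2^{\ell_it_i}\le2^k$. So (3), and the rest of the argument, hold with $\eta=0$. ∎

## 5 A Matching Cloning Attack

In this section $k=\lfloor\log 2g\rfloor$, so that $2\le k\le g$ and $2^k\le2g$.

### 5.1 Counting Patterns with Shuffled Responses

A *pattern* is a set of (position, color) pairs with distinct positions. We regard a string as a pattern of size $n$. Let $w_{\mathcal X}(a)$ be the number of rows of $\mathcal X$ that contain the pattern $a$. For $u\subseteq a$, inclusion–exclusion gives
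$$\#\{x\in\mathcal X:x\cap a=u\}=\sum_{u\subseteq v\subseteq a}(-1)^{|v|-|u|}w_{\mathcal X}(v).\tag{5}$$

For two databases, write $\Delta=w_{\mathcal X}-w_{\mathcal X'}$. Suppose $b\subseteq a$, and $a$ is the only pattern between $b$ and $a$ on which $\Delta$ is nonzero. For each $u$ with $b\subseteq u\subseteq a$, the two counts in (5) differ by $\pm\Delta(a)$. So some row $x$ of one of the databases has $x\cap a=u$. All these rows contain $b$, which proves the following.

**Lemma 3.** *If $a$ is inclusion-minimal subject to $a\supseteq b$ and $\Delta(a)\ne0$, then $2^{|a|-|b|}\le w_{\mathcal X}(b)+w_{\mathcal X'}(b)$. In particular, when $b=\emptyset$ we have $|a|\le k$.*

Bob cannot ask for a pattern count directly, since a query must put a color in every position. The next lemma removes this difficulty. Say that a distribution $\mu$ on strings *$p$-covers* a pattern $a$ if $\Pr_{Y\sim\mu}[a\subseteq Y]\ge p$.

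**Lemma 4.** *For every $\mu$ and $0<p\le1$, there is a set of at most $\lceil(2g)^3p^{-1}\ln N\rceil$ queries such that any two databases with the same shuffled responses to them have the same count for every pattern that $\mu$ $p$-covers.*

*Proof.* Independently draw $Y\sim\mu$, a uniform string $Z$, and a uniform set $S$ of positions. Let $Q$ equal $Y$ on $S$ and $Z$ elsewhere.

Suppose $\mathcal X$ and $\mathcal X'$ disagree on a covered pattern. Subpatterns of covered patterns are covered, so we can choose a covered pattern $a$ that is inclusion-minimal with $\Delta(a)\ne0$. Let $I$ be its set of positions and $t=|I|$. By Lemma 3, $2^t\le2g$. Define
$$F(Q)=\sum_{u\subseteq Q,\ |u|=t}\Delta(u).$$
A row of score $s$ contributes $\pm\binom st$ to this sum. So if $F(Q)\ne0$, the two shuffled responses differ.

Condition on a string $Y\supseteq a$ and on $S\setminus I$. For $J\subseteq I$, let $Q_J$ be the query obtained when $S\cap I=J$, and put
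$$G(Z)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}F(Q_J).$$
Any set of $t$ positions other than $I$ omits an element of $I$, so its contributions cancel in pairs. Hence
$$G(Z)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\Delta\big(a|_J\cup Z|_{I\setminus J}\big).$$
Each row $x$ contributes $\pm\prod_{j\in I}\big(\mathbf 1_{x[j]=a[j]}-\mathbf 1_{x[j]=Z[j]}\big)$, so $|G(Z)|\le2g$. By the minimality of $a$,
$$\mathbb E\,G(Z)=\sum_{J\subseteq I}(-1/c)^{|I\setminus J|}\Delta(a|_J)=\Delta(a),$$
which is a nonzero integer. Thus $G(Z)\ne0$ with probability at least $1/(2g)$. In that case at least one of the $2^t$ equally likely sets $J$ has $F(Q_J)\ne0$.

So $Q$ distinguishes the two databases with probability at least $p/(2g)^2$. There are fewer than $N^{2g}$ pairs of distinct databases. By a union bound, the stated number of independent queries distinguishes all the relevant pairs with positive probability. ∎

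To *probe with $(\mu,p)$* is to ask the lexicographically first query set satisfying Lemma 4. This is a deterministic, nonadaptive operation.

### 5.2 Splicing Rows That Share an Anchor

After round $i$, let $\mathcal W_i$ be the lexicographically first database consistent with all responses so far. Call a pattern *settled* if all consistent databases give it the same count. A settled pattern of a true row must occur in a row of $\mathcal W_i$, so Bob can cover longer patterns by splicing together random rows of $\mathcal W_i$.

Unrestricted splicing can cost a factor of $g$ per row used. Bob does better by first guessing a short, rare pattern, called an *anchor*, and splicing only rows that contain it. He cannot afford to try all short patterns, so he uses the following list $\mathcal A_i$.

The list $\mathcal A_1$ contains only the empty pattern. For $i\ge2$, the list $\mathcal A_i$ has one entry for each row $Y$ of $\mathcal W_{i-1}$, each row $Y'$ of $\mathcal W_i$, and each $\tau\in\{1,\dots,k\}$. The entry is a subpattern of $Y\cap Y'$ of size at most $\tau$ with the smallest count in $\mathcal W_i$. Thus $|\mathcal A_i|\le g^2k$, and every anchor occurs in $\mathcal W_i$.

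Define a distribution $\mu_i$ on strings as follows.

1. Choose $b\in\mathcal A_i$ and $m\in\{1,\dots,k\}$ uniformly and independently.
2. Choose $m$ *parents* independently and uniformly from the rows of $\mathcal W_i$ that contain $b$.
3. Independently for each position, copy its color from a uniformly chosen parent.

The attack is as follows.

- **Round 1.** Probe with the uniform distribution on strings and $p=1/(cg^\gamma)$.
- **Round $i+1$, for $1\le i<r$.** Probe with the uniform distribution on the rows of $\mathcal W_i$ and $p=1/g$. Also probe with $\mu_i$ and $p=g^{-\gamma-10}/4$.
- **Output** $\mathcal W_r$.

### 5.3 Analysis

Let $\mathcal X$ be the true database, and suppose for a contradiction that some $\mathcal X'\ne\mathcal X$ is consistent after round $r$. Fix a row $x$ with larger multiplicity in $\mathcal X$ than in $\mathcal X'$.

For $1\le i\le r$, let $s_i+1$ be the least size of a subpattern of $x$ that is unsettled after round $i$. Put $s_0=0$ and $\delta_i=s_i-s_{i-1}$. Since $\Delta(x)\ne0$, Lemma 3 gives
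$$0=s_0\le s_1\le\dots\le s_r<k.$$
Let $\omega(t)$ be the minimum of $w_{\mathcal X}(a)$ over all $a\subseteq x$ with $|a|\le t$. This function is nonincreasing, with $\omega(0)=g$ and $\omega(t)\ge1$. Define
$$\beta_i=\log\frac{\omega(s_{i-1})}{\omega(s_i)}\quad(1\le i<r),\qquad\beta_r=\log\omega(s_{r-1}).$$
These numbers are nonnegative and sum to $\log g$. Writing $L=\gamma\log g$, the arithmetic–geometric mean inequality gives
$$\beta_1\cdots\beta_r\le\left(\frac{\log g}r\right)^r=\frac{L^r}{\log c}.\tag{6}$$
We derive the opposite strict inequality.

**Step 1: the first round.** Round 1 settles every pattern of size at most $\lfloor L/\log c\rfloor+1$. Hence $\delta_1=s_1\ge1$ and $\delta_1>L/\log c$.

**Step 2: the list contains a good anchor.** We claim that for $1\le i<r$ there is $b\in\mathcal A_i$ with
$$b\subseteq x,\qquad|b|\le s_{i-1},\qquad w_{\mathcal W_i}(b)\le\omega(s_{i-1}).\tag{7}$$
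For $i=1$, take $b=\emptyset$. For $i\ge2$, let $b^*\subseteq x$ attain the minimum defining $\omega(s_{i-1})$. It is settled after round $i-1$, so it lies in some row $Y$ of $\mathcal W_{i-1}$.

The first probe of round $i$ settles every subpattern of $Y$. By (5) with $a=Y$, some row $Y'$ of $\mathcal W_i$ satisfies $Y\cap Y'=Y\cap x$. This pattern contains $b^*$, whose count in $\mathcal W_i$ is $\omega(s_{i-1})$. The entry of $\mathcal A_i$ for $(Y,Y',s_{i-1})$ therefore satisfies (7).

**Step 3: splicing extends the settled patterns.** Let $1\le i<r$ and suppose $\delta_i\ge1$. Call $m\in\{1,\dots,k\}$ *affordable* if $m\beta_i\le L+4\log g$. We claim that
$$s_{i+1}\ge m\delta_i\quad\text{for every affordable }m.\tag{8}$$

Take any $a\subseteq x$ of size $t\le\min\{k,m\delta_i\}$. The distribution $\mu_i$ selects this $m$ and an anchor $b$ satisfying (7) with probability at least $1/(g^2k^2)\ge g^{-4}$.

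The numbers of positions of $a$ assigned to the $m$ parents form a multinomial vector. It has $\binom{t+m-1}t\le4^k\le4g^2$ possible values, and in a most likely value the entries differ by at most one. So, with probability at least $1/(4g^2)$, each parent receives at most $\delta_i$ positions of $a$.

Condition on such an assignment, and let $a'$ be the part of $a$ assigned to one parent. The pattern $b\cup a'\subseteq x$ has size at most $s_i$, so it is settled after round $i$. The parent therefore contains $a'$ with probability
$$\frac{w_{\mathcal W_i}(b\cup a')}{w_{\mathcal W_i}(b)}\ge\frac{\omega(s_i)}{\omega(s_{i-1})}=2^{-\beta_i}.$$
The parents are independent, so the spliced string contains $a$ with probability at least
$$g^{-4}\cdot\frac1{4g^2}\cdot2^{-m\beta_i}\ge\frac{g^{-\gamma-10}}4 .$$
Thus round $i+1$ settles $a$, and $s_{i+1}\ge\min\{k,m\delta_i\}$. Since $s_{i+1}<k$, this proves (8).

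**Step 4: the rate of growth.** We show by induction that $\delta_i\ge1$ and $s_i\le2\delta_i$. Both hold for $i=1$.

Suppose they hold for some $i<r$. By (8), the value $m=k$ is not affordable. Hence $\beta_i>0$, and the largest affordable value is $m=\lfloor(L+4\log g)/\beta_i\rfloor$. Since $\beta_i\le\log g$, we have $m\ge4$ and $m\ge L/\beta_i+3$.

Now (8) gives $s_{i+1}\ge4\delta_i\ge2s_i$, so $s_{i+1}\le2\delta_{i+1}$. It also gives
$$\delta_{i+1}\ge(m-2)\delta_i\ge(L/\beta_i+1)\,\delta_i .$$
This completes the induction. Together with Step 1, it yields
$$\delta_r>\frac{L^r}{\beta_1\cdots\beta_{r-1}\log c}.\tag{9}$$

**Step 5: the last increment is small.** Let $b\subseteq x$ attain the minimum defining $\omega(s_{r-1})$. It is settled, so its count is $2^{\beta_r}$ in both $\mathcal X$ and $\mathcal X'$. Choose a minimal $a$ with $b\subseteq a\subseteq x$ and $\Delta(a)\ne0$. This pattern is unsettled after round $r$, so Lemma 3 gives
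$$s_r+1\le|a|\le s_{r-1}+\beta_r+1 .$$
Thus $\delta_r\le\beta_r$, and (9) contradicts (6). We have therefore established the following.

**Theorem 3.** *For all $c,g\ge2$, $1\le d\le n$ and $r\ge1$, there is a deterministic $r$-round attack that clones every database from*
$$O\!\left((c+rg^{10})\,g^{\gamma+3}\,d\log(cn/d)\right)$$
*shuffled responses. The implied constant is absolute.*

*Proof.* Only $\mathcal X$ is consistent after round $r$, so $\mathcal W_r=\mathcal X$. By Lemma 4, the first round uses $O(cg^{\gamma+3}\log N)$ queries, and each later round uses $O(g^{\gamma+13}\log N)$. ∎

Combining the two bounds locates the number of rounds at which the defense fails.

**Corollary 4.** *Fix $0<\varepsilon<1$. Let $c\to\infty$ with $c\le g$ and $\log(2g)\le d\le n\le g^{O(1)}$, and put*
$$r^*=\frac{\log\log c}{\log\log\log c}.$$
*If $r\ge(1+\varepsilon)r^*$, then $T_r\le g^{O(1)}$. If $r\le(1-\varepsilon)r^*$, then $T_r$ grows faster than every polynomial in $g$.*

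*Proof.* Write $\lambda=\log\log c$, so that $\gamma=2^{\lambda/r}/r$. For $r=\lceil(1+\varepsilon)r^*\rceil$ and large $c$, we have $r\log r\ge\lambda$. Then $\gamma\le1$ and Theorem 3 applies. Allowing more rounds cannot increase $T_r$.

For $r\le(1-\varepsilon)r^*$, we have $\gamma\ge\lambda^{1/(1-\varepsilon)}/\lambda\to\infty$, and Theorem 2 applies. ∎

## 6 Case Studies

Theorem 1 has small enough constants to evaluate at realistic sizes. The first three lines below use dimensions reported in [2], and the last is hypothetical. We assume $d\ge\log(2g)$. The lower bounds concern worst-case databases of these dimensions, not the actual data sets.

| Dimensions | $c$ | $n$ | $g$ | Nonadaptive queries sufficient without shuffling | Nonadaptive queries necessary with shuffling |
|---|---|---|---|---|---|
| Genomic | 4 | 16,568 | 457 | 49,705 | 171 |
| Netflix sample | 6 | 17,770 | 1,000 | 88,851 | 19,683 |
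| Full Netflix | 6 | 17,770 | 480,189 | 88,851 | 387,420,489 |
| Byte records | 256 | 64 | 1,024 | 16,321 | more than $2^{75}$ |

For the two small samples, the lower bound stays below the unshuffled baseline $(c-1)n+1$. At the full Netflix dimensions it exceeds that baseline more than four thousandfold. For byte records it rules out any feasible nonadaptive attack that works on every database.

## 7 Conclusion

Over growing alphabets, the defense proposed by Asuncion and Goodrich makes worst-case nonadaptive cloning superpolynomial. Its strength declines quickly with interaction. In the parameter range of Corollary 4, the exponent of $g$ is $(\log c)^{1/r}/r$ up to lower-order terms, and about $\log\log c/\log\log\log c$ rounds reduce it to a constant.

Two questions remain. Our attack finds its query sets and consistent databases by exhaustive search, and we do not know whether the same trade-off is attainable in time polynomial in $n$ and the number of queries. Also, the additive gap between our exponents is significant for small fixed alphabets, so our bounds do not determine the exact exponent in cases such as $c=6$.
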